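# How Many Covariates Must Confounder Selection Keep? A Quadratic Law for the Gaussian Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome-guided confounder selection aims to keep the $s$ predictors of the outcome, however weak, and to discard the instruments. We determine how nearly this can be done in a fixed-design linear model with $n$ observations, $r$ covariates and Gaussian errors of known variance. We assume neither a minimum signal strength nor a sparse treatment model.

Suppose the covariates are orthogonal and leave a fixed fraction of the treatment variance unexplained. For $2s\le k\ll r$, the smallest worst-case omitted variable bias of a selected set of expected size $k$ has order $s/\sqrt{nk}$. A bias of $o(n^{-1/2})$ therefore requires $k\gg s^2$. Rules that select for outcome and treatment separately require $k\gg s^2\log(r/k)$. For $k\gg s^2$ we find the exact minimax constants for the numerator of the bias.

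For correlated covariates, possibly more numerous than the observations, suppose the sparse eigenvalues of order $m\ge k$ are bounded away from zero and infinity. For $k\ge\max(s^2,4s)$ we prove, non-constructively, that some rule has bias of order at most $sn^{-1/2}\{k^{-1/2}+(\log r/m)^{1/2}\}$. This order cannot be improved when $r\ge k^2$ and both $r/k$ and $n$ are large enough.

## 1. Introduction

An adjustment set can fail in two ways. It may miss a confounder, so that the adjusted regression no longer targets the causal effect. It may also be crowded with instruments, which predict the treatment alone and cost precision. The two failures are linked, because a confounder with a small effect on the outcome looks almost the same as an instrument.

Ertefaie, Asgharian and Stephens (2015) address this difficulty with a penalized criterion in which a covariate's association with the treatment lowers the evidence required from the outcome. For a fixed number of covariates and fixed coefficients, they state an oracle property under which the method eventually selects exactly the predictors of the outcome. The benefit of using both models at once is shown by simulation, since in their asymptotics the method selects the same set as the adaptive lasso. They leave open an extension to growing dimension under restricted eigenvalue or restricted isometry conditions. Shortreed and Ertefaie (2017) and Tang et al. (2020) pursue the same target set, and Guo, Lundborg and Zhao (2022) survey the objectives of confounder selection.

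Oracle properties are known not to hold uniformly (Leeb and Pötscher, 2005). Moosavi, Häggström and de Luna (2021) discuss the resulting conflict between uniform validity and the exclusion of instruments. Belloni, Chernozhukov and Hansen (2014) obtain uniform validity by taking the union of sets selected for the outcome and for the treatment, assuming both regressions are approximately sparse. Wüthrich and Zhu (2019), the closest work on lower bounds, show that this procedure can have substantial omitted variable bias when implemented with the lasso. Cai and Guo (2017) give minimax limits for confidence intervals, and Athey, Imbens and Wager (2018) dispense with sparsity of the treatment model by weighting. To our knowledge, no earlier work determines how large a selected set must be, or proves that simultaneous selection beats every separate rule.

We answer both questions for a Gaussian linear outcome model with fixed design. The table summarizes the orthogonal case with $r/k\to\infty$.

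| Information used for selection | Order of the minimax bias, for $k\gg s^2$ | Bias $o(n^{-1/2})$ is attainable |
|---|---|---|
| Outcome only | $\{s\log(r/k)/n\}^{1/2}$ | never |
| Outcome and treatment, separately | $s\{\log(r/k)/(nk)\}^{1/2}$ | iff $k\gg s^2\log(r/k)$ |
| Outcome and treatment, simultaneously | $s/(nk)^{1/2}$ | iff $k\gg s^2$ |

Simultaneous selection thus removes the dependence on the number of candidates. No refinement of it can bring the size of the set down from $s^2$ to the oracle's $s$.

Correlated covariates are harder, because each inclusion changes the partial association of the other covariates with the treatment. We show that, for $k\ge\max(s^2,4s)$, the rate $s/\sqrt{nk}$ survives on every design whose sparse eigenvalues are controlled up to order $k\log r$. An example shows that, for $r\ge k^2$, control up to any smaller order is not enough.

## 2. Preliminaries & Notation

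We condition on the treatment vector $d\in\mathbb R^n$ and the $n\times r$ covariate matrix $X$. The vector $d$ and the columns of $X$ are centred, and $\|d\|^2=n$. Every result holds for every such $d$, in particular for a standardized binary treatment. The outcome follows

$$
Y=\theta d+X\alpha+\epsilon,\qquad \epsilon\sim N(0,I_n),
$$

where $\theta$ is the treatment effect and $\alpha$ is $s$-sparse, meaning that it has at most $s\ge1$ nonzero entries. Put

$$
u=d/\sqrt n,\qquad G=X/\sqrt n,\qquad H=(I-uu^\top)G,\qquad \mu=\sqrt n\,\alpha .
$$

The letters $c,C,C_0,C_1$ denote positive absolute constants, and $c,C$ may change from line to line. The variable $\xi$ is standard normal.

### 2.1 The bias of an adjustment set

For $T\subseteq\{1,\dots,r\}$, let $P_T$ be the projection onto the columns in $T$, and define

$$
\gamma(T)=G^\top(I-P_T)u,\qquad v(T)=\|(I-P_T)u\|^2,\qquad \Delta(T)=\alpha^\top\gamma(T).
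$$

The entries of $\gamma(T)$ are the partial covariances of the covariates with the treatment, and they vanish on $T$. Write $\gamma=\gamma(\emptyset)$. For fixed $T$ with $v(T)>0$, the least squares coefficient of $d$, adjusted for $T$, has distribution

$$
N\left\{\theta+\frac{\Delta(T)}{v(T)},\ \frac1{n\,v(T)}\right\}. \tag{1}
$$

So $\Delta(T)/v(T)$ is the omitted variable bias. We call its numerator $\Delta(T)$ the *residual confounding*.

We use two classes of designs.

- For $0<\rho<1$, the class $\mathcal O(\rho)$ consists of designs with $G^\top G=I$ and $\|\gamma\|\le\rho$.
- For $\kappa\ge1$, the class $\mathcal E(m,\kappa)$ consists of designs with $\|G\delta\|^2\le\kappa\|\delta\|^2$ and $\|H\delta\|^2\ge\kappa^{-1}\|\delta\|^2$ for every $m$-sparse $\delta$.

Always $v(T)\le1$. In $\mathcal O(\rho)$ we have $v(T)\ge1-\rho^2$. In $\mathcal E(m,\kappa)$ we have $v(T)\ge\kappa^{-2}$ for $|T|\le m$, since the sine of the angle between $u$ and $G\delta$ is $\|H\delta\|/\|G\delta\|$. Our lower bounds for $\Delta$ therefore apply to the bias unchanged, and our upper bounds apply up to these factors.

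### 2.2 Selection rules

A *selection rule* $\hat T$ is any function of $(Y,d,X)$, possibly randomized, that returns a set of covariates. It has *size* $k$ if $E|\hat T|\le k$ for all $\theta$, all $s$-sparse $\alpha$ and all designs under consideration. For a class $\mathcal X$ of designs and an integer $k$, define

$$
R(k;\mathcal X)=\inf_{\hat T\text{ of size }k}\ \sup_{X\in\mathcal X}\ \sup_{\theta,\ \|\alpha\|_0\le s}E|\Delta(\hat T)| .
$$

A rule is *separate* if $\hat T=\hat T_d\cup\hat T_y$, where $\hat T_d$ is computed from $(d,X)$ and $\hat T_y$ from the Gram matrix of $(X,Y-\theta d)$. The two parts may share a random seed. The rule is *outcome-only* if $\hat T_d$ is empty. We write $R_{\rm sep}$ and $R_{\rm out}$ for the corresponding minimax risks.

These two classes are granted the true $\theta$. Our lower bounds use $\theta=0$, so they also cover rules that regress $Y$ itself on $X$. An example is double selection with lasso or best subset steps tuned by an information criterion.

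**Remark 1.** The loss measures the validity of the selected set. The quantity $\theta+\Delta(\hat T)/v(\hat T)$ is the parameter covered by post-selection intervals (Berk et al., 2013), and it is what a refit on independent outcomes estimates. Our lower bounds do not restrict estimators that make further use of the discarded covariates.

Section 3 states the results and Section 4 discusses their limits. The Appendix contains the proofs.

## 3. Selection Size and Residual Confounding

We begin with orthogonal designs, where $\Delta(T)=\sum_{j\notin T}\alpha_j\gamma_j$. Section 3.5 removes this restriction.

### 3.1 A simultaneous selection rule

For $t\ge0$ let

$$
q(t)=\Pr(|\xi|>t),\qquad M(t)=\sup_{a>0}\,a\Pr(|a+\xi|\le t),\qquad c_*=\sup_{t>0}\,q(t)^{1/2}M(t).
$$

Thus $M(t)$ is the largest expected signal that a test with critical value $t$ lets through. It is continuous and strictly increasing from $0$ to $\infty$. Also $M(t)\le t+\sup_{x>0}x\Pr(\xi>x)\le t+1$. Numerically, $c_*\approx0.284$.

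Let $Z$ be the least squares estimator of $\mu$ in the regression on $d$ and all covariates. Then $Z_j\sim N(\mu_j,\sigma_j^2)$ with $\sigma_j^2=1+\gamma_j^2/(1-\|\gamma\|^2)$. For a tuning parameter $\beta>0$, select

$$
\hat T_\beta=\big\{j:\ \sigma_j|\gamma_j|\,M(|Z_j|/\sigma_j)>\beta\big\}. \tag{2}
$$

The rule ranks covariates by a slightly modified product of their two associations. It is a version of the change-in-estimate criterion (Mickey and Greenland, 1989). It is also an instance of testing at unequal levels (Spjøtvoll, 1972; Roeder and Wasserman, 2009).

**Proposition 1.** *For every design in $\mathcal O(\rho)$, every $\theta$ and every $s$-sparse $\alpha$,*

$$
E|\Delta(\hat T_\beta)|\le\frac{s\beta}{\sqrt n},\qquad 
E|\hat T_\beta|\le s+\sum_{j=1}^r\min\left(1,\frac{c_*^2\sigma_j^2\gamma_j^2}{\beta^2}\right)\le s+\frac{c_*^2\rho^2}{(1-\rho^2)\beta^2}.
$$

### 3.2 Main Theorems

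For $k\ge2s$ and fixed $\rho$, Proposition 1 gives a rule of size $k$ with risk $O(s/\sqrt{nk})$. This order cannot be improved.

**Theorem 1 (Quadratic law).** *Let $s\le k$, $r\ge C_0k$ and $n\ge r+2$. There is a design in $\mathcal O(\rho)$, with at most $C_0k$ nonzero $\gamma_j$, on which every rule of size $k$ satisfies*

$$
\Pr\left\{|\Delta(\hat T)|\ge\frac{c\rho s}{\sqrt{nk}}\right\}\ge\frac12
$$

*for $\theta=0$ and some $s$-sparse $\alpha$.*

The theorem covers the method of Ertefaie et al. (2015), under any tuning, and every modification of its objective function or penalty. A rule that keeps $O(s)$ covariates, as the oracle does, has worst-case bias of order at least $\sqrt s$ standard errors.

**Theorem 2 (Exact constants).** *Fix $\rho\in(0,1)$. Suppose $k/s^2\to\infty$, $r/k\to\infty$ and $n\ge r+2$. Then*

$$
\begin{aligned}
\text{(a)}\quad& R\{k;\mathcal O(\rho)\}\sim c_*\,\frac{\rho s}{\sqrt{nk}},\quad\text{and a rule of the form (2) attains this;}\\
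\text{(b)}\quad& R_{\rm sep}\{k;\mathcal O(\rho)\}\sim\Big\{\tfrac{8}{27}\log(r/k)\Big\}^{1/2}\frac{\rho s}{\sqrt{nk}};\\
\text{(c)}\quad& R_{\rm out}\{k;\mathcal O(\rho)\}\sim\rho\,\Big\{\frac{2s\log(r/k)}{n}\Big\}^{1/2}.
\end{aligned}
$$

A separate rule pays a logarithm because its outcome step must guard against all $r$ candidates. A simultaneous rule spends its false inclusions on covariates whose omission would matter.

### 3.3 Choosing the Tuning Parameter

To guarantee $E|\Delta|\le\eta/\sqrt n$, take $\beta=\eta/s$. By Proposition 1 the expected size of the selected set is then at most

$$
s+\frac{c_*^2\rho^2}{1-\rho^2}\,\frac{s^2}{\eta^2},
$$

whatever the number of candidates or instruments. Here $\rho$ can be replaced by the observed $\|\gamma\|$.

### 3.4 Estimation of the causal effect

Suppose the selected regression is fitted to an independent outcome vector on the same design. By (1), given $\hat T$, the standardized error of the estimate is $N\{\sqrt n\,\Delta(\hat T)/v(\hat T)^{1/2},1\}$.

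If $k=O(s^2)$, then under the conditions of Theorem 1 the worst-case coverage of the usual two-sided interval falls short of its nominal level by a fixed margin, for every rule of size $k$. If $k/s^2\to\infty$, Proposition 1 supplies a rule of size $k$ whose coverage tends to the nominal level uniformly.

### 3.5 Non-orthogonal Covariates

We now allow correlated covariates and $r>n$. A greedy argument, of the kind used by Barron et al. (2008), gives a benchmark.

**Proposition 2.** *Let $4s\le k\le m\le r$ and $X\in\mathcal E(m,\kappa)$. Let $\hat S$ be the best subset of size $s$ in the outcome regression adjusted for $d$. There is a set $T_d$, computed from $(d,X)$ alone, such that $|T_d\cup\hat S|\le k$ and, for all $\theta$ and all $s$-sparse $\alpha$,*

$$
E|\Delta(T_d\cup\hat S)|\le C\kappa s\,\{\log r/(nk)\}^{1/2}.
$$

To remove the logarithm, one would like to test covariate $j$ at a level determined by $\gamma_j(\hat T)$. This quantity depends on the results of all the other tests. The next theorem shows that the logarithm can be removed nonetheless.

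**Theorem 3 (Upper bound).** *Let $4s\le k\le m\le r$. For every $X\in\mathcal E(m,\kappa)$ there is a randomized rule, depending on $s$ and $k$, that always has $|\hat T|\le k$ and satisfies*

$$
\sup_{\theta,\ \|\alpha\|_0\le s}E|\Delta(\hat T)|\le\frac{C\kappa s}{\sqrt n}\left\{\frac1{\sqrt k}+\Big(1+\frac s{\sqrt k}\Big)\Big(\frac{\log r}{m}\Big)^{1/2}\right\}.
$$

*If $m=r$, the second term in braces can be omitted.*

**Theorem 4 (Lower bound).** *Let $s\le k\le m\le r$ and $r\ge C_0k$, and suppose*

$$
n\ge\min\{r+3,\ C(m+k^2/s)\log r\}. \tag{3}
$$

*There is a design in $\mathcal E(m,2)$ on which every rule of size $k$ satisfies*

$$
\Pr\left[|\Delta(\hat T)|\ge\frac{cs}{\sqrt n}\left\{\frac1{\sqrt k}+\Big(\frac{\log(r/k)}{m}\Big)^{1/2}\right\}\right]\ge\frac12
$$

*for $\theta=0$ and some $s$-sparse $\alpha$.*

In the design that produces the second term, all covariates load equally on one weak factor that predicts the treatment. Their associations with the treatment then give no hint of where the confounders are.

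**Corollary 1.** *Fix $\kappa\ge2$. Suppose $4s\le k\le m\le r$, $r\ge\max(k^2,C_0k)$ and (3) holds.*

*(a) If $k\ge s^2$, then*

$$
R\{k;\mathcal E(m,\kappa)\}\asymp\frac s{\sqrt n}\left\{\frac1{\sqrt k}+\Big(\frac{\log r}m\Big)^{1/2}\right\}.
$$

*(b) $R\{k;\mathcal E(m,\kappa)\}=o(n^{-1/2})$ if and only if $k/s^2\to\infty$ and $m/(s^2\log r)\to\infty$.*

In the setting of part (a), the rule of Proposition 2 is already rate-optimal when $m=O(k)$. The full gain of $\sqrt{\log r}$ over its bound is available exactly when $m$ is at least of order $k\log r$.

**Remark 2.** Suppose the treatment and covariates are sampled from a jointly sub-Gaussian law whose covariance eigenvalues are bounded away from zero and infinity. Then the design condition holds with high probability for $m\asymp\min(r,n/\log r)$ (Rudelson and Zhou, 2013). For $r\ge n$, the requirement $m\gg s^2\log r$ becomes the familiar $s\log r\ll\sqrt n$. Under that requirement, Theorem 3 shows that any size $k\gg s^2$ suffices, with no sparsity of the treatment model or of the precision matrix.

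## 4. Discussion

Letting the treatment model set the evidence required from the outcome, as Ertefaie et al. (2015) propose, can improve the minimax rate, although pointwise asymptotics cannot show this. The improvement has a definite limit. Without a minimum signal strength or a bound on the number of instruments, negligible bias requires a set of size much greater than $s^2$, of which at most $s$ members affect the outcome.

Several questions remain. Theorem 3 proves existence and gives no efficient algorithm, so a polynomial-time rule with the same guarantee would be valuable. For correlated designs, our bounds need not match when both $k<s^2$ and $m<s^2\log r$, though in that range the bias is known not to be negligible. Finally, we have assumed a correct linear outcome model with Gaussian errors, and we make no claim of double robustness.

## Appendix

### A1. Proofs of Proposition 1 and Theorems 1 & 2

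The lower bounds use the following *block prior*. Split a set $J$ of $K=sL$ indices into $s$ blocks $J_1,\dots,J_s$ of size $L$. Draw $j_i$ uniformly from $J_i$, independently over $i$. Put $\theta=0$, $\mu_{j_i}=a$ for each $i$, and $\mu_j=0$ elsewhere. Let $F$ be the number of the $j_i$ that belong to $\hat T$. The first lemma is a list-decoding bound in the style of Verdú and Han (1994).

**Lemma 1.** *Suppose $E|\hat T|\le k$ under the block prior.*

*(a) If $a\|G_j\|\le b$ for all $j\in J$, then for every $x>0$,*

$$
E(F)/s\le\Pr(\xi>x)+2\big\{(k/K)\,e^{b^2/2+bx}\big\}^{1/2}.
$$

*(b) There is a constant $C_1\ge3$ with the following property. If $K\ge C_1k$, $\|G_j\|^2\le2$ on $J$ and $a=\tfrac12\{\log(K/k)\}^{1/2}$, then $\Pr(F\le s/2,\ |\hat T|\le4k)\ge1/2$.*

*Proof.* Fix $i$ and condition on the indices drawn in the other blocks. Let $E_0$ denote expectation when block $i$ contains no signal. Let $\Lambda_j$ be the likelihood ratio of $j_i=j$ against this law, and put $\bar\Lambda=L^{-1}\sum_{j\in J_i}\Lambda_j$ and $\Lambda^*=e^{b^2/2+bx}$.

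Given $j_i=j$, the variable $\log\Lambda_j$ is $N(b_j^2/2,b_j^2)$ with $b_j=a\|G_j\|\le b$. Hence $\Pr(\Lambda_{j_i}>\Lambda^*)\le\Pr(\xi>x)$. For $\eta>0$ we have $\Pr(\bar\Lambda\le\eta)=E_0\{\bar\Lambda1(\bar\Lambda\le\eta)\}\le\eta$. Finally,

$$
\begin{aligned}
\Pr(j_i\in\hat T,\ \Lambda_{j_i}\le\Lambda^*,\ \bar\Lambda>\eta)
&=\frac1L\sum_{j\in J_i}E_0\{\Lambda_j1(j\in\hat T,\ \Lambda_j\le\Lambda^*,\ \bar\Lambda>\eta)\}\\
&\le\frac{\Lambda^*}{\eta L}E_0(\bar\Lambda\,|\hat T\cap J_i|)=\frac{\Lambda^*}{\eta L}E|\hat T\cap J_i|.
\end{aligned}
$$

Remove the conditioning and average over $i$. This gives $E(F)/s\le\Pr(\xi>x)+\eta+\Lambda^*k/(\eta K)$, and minimizing over $\eta$ proves (a).

For (b), take $x=2$ and $b^2=\tfrac12\log(K/k)$. The bound in (a) is at most $1/8$ when $C_1$ is large. Markov's inequality gives $\Pr(F>s/2)\le1/4$ and $\Pr(|\hat T|>4k)\le1/4$. ∎

We set $C_0=2C_1$.

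When $n\ge r+2$, every $\gamma$ with $\|\gamma\|\le\rho$ arises from a design in $\mathcal O(\rho)$. To see this, take centred orthonormal vectors $e_0,\dots,e_r$. Rotate the centred subspace so that $(1-\|\gamma\|^2)^{1/2}e_0+\sum_j\gamma_je_j$ is sent to $u$, and let $G_j$ be the image of $e_j$.

***Proof of Proposition 1.*** A covariate with $\gamma_j=0$ is never selected and contributes nothing to $\Delta$. Any other covariate is selected exactly when $|Z_j|>\sigma_jt_j$, where $M(t_j)=\beta/(\sigma_j|\gamma_j|)$. By the definition of $M$,

$$
|\gamma_j\mu_j|\Pr(j\notin\hat T_\beta)\le|\gamma_j|\sigma_jM(t_j)=\beta .
$$

Summing over the support of $\mu$ proves the first claim.

If $\mu_j=0$, the selection probability is $q(t_j)\le c_*^2/M(t_j)^2=c_*^2\sigma_j^2\gamma_j^2/\beta^2$. Also

$$
\sum_j\sigma_j^2\gamma_j^2\le\|\gamma\|^2+\frac{\|\gamma\|^4}{1-\|\gamma\|^2}\le\frac{\rho^2}{1-\rho^2}.
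$$

These two bounds prove the second claim. ∎

***Proof of Theorem 1.*** Let $K=s\lceil C_1k/s\rceil\le C_0k$. Choose a design with $\gamma_j=\rho/\sqrt K$ on a set $J$ of size $K$ and $\gamma_j=0$ elsewhere. Under the prior of Lemma 1(b), $a\ge1/2$ and

$$
\sqrt n\,\Delta(\hat T)=a\rho(s-F)/\sqrt K .
$$

This is at least $\rho s/(4\sqrt{C_0k})$ with probability at least $1/2$. The same therefore holds at some point in the support of the prior. ∎

***Proof of Theorem 2.***

**Part (a), upper bound.** At most $\sqrt k$ indices have $\gamma_j^2>k^{-1/2}$. The others have $\sigma_j^2\le1+k^{-1/2}/(1-\rho^2)$. Proposition 1 thus gives, uniformly over the class,

$$
E|\hat T_\beta|\le s+\sqrt k+\{1+o(1)\}c_*^2\rho^2/\beta^2 .
$$

Since $s=o(k)$, the rule has size $k$ for some $\beta\sim c_*\rho/\sqrt k$. Its risk is at most $s\beta/\sqrt n$.

**Part (a), lower bound.** Fix $a,t>0$, and let $L=\lceil k/\{sq(t)\}\rceil$ and $K=sL$. Then $K\sim k/q(t)$, so $K\le r$ eventually. Take $\gamma_j=\rho/\sqrt K$ on $J$ and zero elsewhere. Use the block prior, with the whole vector $\mu$ multiplied by one uniform random sign.

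Let $Q_0$ be the law with $\mu=0$. Let $Q_j$ be the law with $\mu_j=\pm a$, each with probability $1/2$, and no other signal. Their likelihood ratio is $e^{-a^2/2}\cosh(aG_j^\top Y)$, which increases with $|G_j^\top Y|$. The Neyman–Pearson inequality gives

$$
Q_j(j\in\hat T)\le\Pr(|a+\xi|>t)+e^{-a^2/2}\cosh(at)\,\{Q_0(j\in\hat T)-q(t)\}.
$$

The size constraint at $\mu=0$ gives $\sum_{j\in J}Q_0(j\in\hat T)\le k\le Kq(t)$. Hence the average of $Q_j(j\in\hat T)$ over $J$ is at most $\Pr(|a+\xi|>t)$.

Given the sign and $j_i=j$, the signals in the other blocks change the law of the data by a chi-squared divergence of

$$
\{1+(e^{a^2}-1)/L\}^{s-1}-1 .
$$

This is the usual second moment calculation (Ingster, 1997), and it tends to zero because $s/L\le s^2/k\to0$. So the law given $j_i=j$ is within $o(1)$ of $Q_j$ in total variation, uniformly in $i$ and $j$. It follows that $E(F)/s\le\Pr(|a+\xi|>t)+o(1)$. All omitted terms have the same sign, so

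$$
\sqrt n\,E|\Delta(\hat T)|=\frac{a\rho\,E(s-F)}{\sqrt K}\ge\frac{\rho s}{\sqrt k}\Big\{q(t)^{1/2}a\Pr(|a+\xi|\le t)-o(1)\Big\}.
$$

Now take the supremum over $a$ and $t$.

**Parts (b) and (c), upper bounds.** Fix $\eta\in(0,1/2)$. Let $\hat T_y=\{j:|G_j^\top(Y-\theta d)|>t\}$, where $rq(t)=\eta k$. Then $E|\hat T_y|\le s+\eta k$ and $M(t)\le t+1\sim\{2\log(r/k)\}^{1/2}$. The sum of $|\gamma_j|$ over the support of $\mu$ is at most $\rho\sqrt s$. So $\hat T_y$ alone has risk at most $\rho M(t)\sqrt{s/n}$, which gives (c).

For (b), include each $j$ in $\hat T_d$ with probability $(1-\beta/|\gamma_j|)_+$, independently of $Y$. This probability is at most $4\gamma_j^2/(27\beta^2)$, because $x^2(1-x)\le4/27$ for $x\ge0$. With $\beta^2=4\rho^2/\{27(1-2\eta)k\}$, the union eventually has size $k$. Since $|\gamma_j|\Pr(j\notin\hat T_d)\le\beta$, its risk is at most $s\beta M(t)/\sqrt n$. Let $\eta\downarrow0$.

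**Parts (b) and (c), lower bounds.** Use $s$ blocks of size $\lfloor r/s\rfloor$, and let $a=(1-\eta)\{2\log(r/k)\}^{1/2}$. In each block, draw a uniform subset of size $\ell$ and then draw $j_i$ uniformly from that subset. Choose a design, as a function of the subsets only, with $\gamma_j=\rho/\sqrt{s\ell}$ on their union and zero elsewhere.

Marginally, $\mu$ has the block prior. Given $\mu$, the law of the Gram matrix of $(X,Y)$ is the same for all orthogonal designs. So Lemma 1(a) applies to $\hat T_y$. With $b=a$ and $x=\sqrt a$, it shows that $\hat T_y$ contains $o(s)$ of the $j_i$ in expectation.

Given the subsets, $\hat T_d$ is independent of the $j_i$, so it contains at most $k/\ell$ of them in expectation. Taking $\ell=\lceil3k/s\rceil$ yields

$$
\sqrt n\,E|\Delta(\hat T)|\ge\{2/3-o(1)\}\,a\rho s/\sqrt{3k}.
$$

If $\hat T_d$ is empty, take $\ell=1$ instead, which yields $\{1-o(1)\}a\rho\sqrt s$. Letting $\eta\downarrow0$ completes both parts. ∎

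### A2. Proofs for non-orthogonal covariates

We use the standard prediction bound for best subset selection.

**Lemma 2.** *Let $y\sim N(H\mu,\sigma^2I_n)$, where $\mu$ is $s$-sparse and $2s\le r$. If $\hat\mu$ minimizes $\|y-H\delta\|$ over $s$-sparse $\delta$, then $E\|H(\hat\mu-\mu)\|^2\le48\sigma^2s\log r$.*

*Proof.* Write $y=H\mu+\sigma\epsilon$, and let $\Pi_S$ project onto the columns of $H$ in $S$. Comparing $\hat\mu$ with $\mu$ gives $\|H(\hat\mu-\mu)\|\le2\sigma\max_{|S|=2s}\|\Pi_S\epsilon\|$. We have $E\exp(\|\Pi_S\epsilon\|^2/4)\le2^s$ for each $S$. Jensen's inequality then gives $E\max_S\|\Pi_S\epsilon\|^2\le4\log(r^{2s}2^s)\le12s\log r$. ∎

***Proof of Proposition 2.*** Start from the empty set. At each of $\lfloor k/(2s)\rfloor$ steps, add the set of at most $2s$ columns that reduces $v$ the most. The reductions sum to at most one, so some step has a reduction of at most $4s/k$. Let $T_d$ be the set just before that step. Then $|T_d|\le k-2s$.

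Let $\hat\mu$ be the best subset estimator, supported on $\hat S$. Put $T=T_d\cup\hat S$ and $T'=T\cup\operatorname{supp}(\mu)$. Then

$$
\sqrt n\,\Delta(T)=u^\top(P_{T'}-P_T)G(\mu-\hat\mu).
$$

Since $T'$ adds at most $2s$ columns to $T_d$,

$$
\|(P_{T'}-P_T)u\|^2\le v(T_d)-v(T')\le4s/k .
$$

Also $\|G(\mu-\hat\mu)\|\le\kappa\|H(\mu-\hat\mu)\|$. The estimator $\hat\mu$ does not depend on the component of $Y$ along $u$, so Lemma 2 applies with $\sigma=1$. The Cauchy–Schwarz inequality completes the proof. ∎

***Proof of Theorem 3.*** Replace the component of $Y$ along $u$ by an independent standard normal variable. This produces $Y^\circ\sim N(H\mu,I_n)$, whose law is free of $\theta$. Steps 1–4 bound the Bayes risk for an arbitrary finitely supported prior on $s$-sparse vectors. Step 5 passes to a single rule.

**Step 1: a path of posteriors.** We reveal the data gradually, as in stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). Let $W_t=tH\mu+B_t$ for $0\le t\le1$, where $B$ is a standard Brownian motion in $\mathbb R^n$. This path can be generated from $W_1=Y^\circ$ with an independent Brownian bridge.

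Write $E_t$ for posterior expectation given the path up to time $t$. The posterior weights are proportional to the prior weights times $\exp(W_t^\top H\mu-t\|H\mu\|^2/2)$.

Let $\mathcal A$ consist of the $2r$ events $A_j^+=\{\mu_j>0\}$ and $A_j^-=\{\mu_j<0\}$. For $A\in\mathcal A$ put

$$
p_t(A)=E_t1_A,\qquad \zeta_t(A)=E_t\{(\mu-E_t\mu)1_A\}\in\mathbb R^r .
$$

The innovation process $\tilde B_t=W_t-\int_0^tHE_\tau\mu\,d\tau$ is a Brownian motion (Liptser and Shiryaev, 2001, Chapter 7). Itô's formula applied to the posterior weights gives

$$
dp_t(A)=\{H\zeta_t(A)\}^\top d\tilde B_t . \tag{4}
$$

The integrand is bounded because the prior has finite support.

Set $\lambda=s/k\le1/4$ and define

$$
T_t=\{j:\ p_t(A_j^+)>\lambda\ \text{ or }\ p_t(A_j^-)>\lambda\}.
$$

At most $s$ events in $\mathcal A$ occur, so $\sum_Ap_t(A)\le s$. Hence $|T_t|\le k$.

**Step 2: choice of the time.** Let $\psi(p)=\lambda^2(1-e^{-p/\lambda})$. Then $0\le\psi(p)\le\lambda p$ and $\psi''(p)=-e^{-p/\lambda}$. By (4),

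$$
0\le E\psi\{p_1(A)\}=\psi\{p_0(A)\}-\frac12E\int_0^1e^{-p_t(A)/\lambda}\|H\zeta_t(A)\|^2dt .
$$

Let $\mathcal A_t=\{A:p_t(A)\le\lambda\}$. Summing over $A$ gives

$$
\int_0^1E\sum_{A\in\mathcal A_t}\|H\zeta_t(A)\|^2\,dt\le2e\lambda s .
$$

So there is a nonrandom $t\in[1/2,1]$ for which

$$
E\sum_{A\in\mathcal A_t}\|H\zeta_t(A)\|^2\le4e\,s^2/k . \tag{5}
$$

Fix this $t$ and select $T=T_t$. Define $w_j=E_t|\mu_j|$ for $j\notin T$ and $w_j=0$ for $j\in T$.

**Step 3: the omitted signal.** Let $\mu'$ be a conditionally independent draw from the posterior, and put $V=E_t\|H(\mu-\mu')\|^2$. Then $E(V)$ is twice the Bayes risk for estimating $H\mu$. Lemma 2, applied to $W_t/t$ with $\sigma^2=1/t\le2$, gives

$$
E(V)\le192\,s\log r. \tag{6}
$$

For $j\notin T$, the posterior probability that $\mu'_j=0$ is at least $1-2\lambda\ge1/2$. Hence $w_j\le2E_t|\mu_j-\mu_j'|$. Since $\mu-\mu'$ is $2s$-sparse, it follows that $\|w\|_1\le2(2s\kappa V)^{1/2}$, and so

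$$
E\|w\|_1\le Cs(\kappa\log r)^{1/2}. \tag{7}
$$

Next we bound the Euclidean norm of $w$. Write $\mu_j^\pm$ for the positive and negative parts of $\mu_j$. For $j\notin T$ and $p=p_t(A_j^+)$, the $j$th entry of $\zeta_t(A_j^+)$ equals

$$
(1-p)E_t\mu_j^++pE_t\mu_j^-\ \ge\ \tfrac34E_t\mu_j^+ .
$$

Likewise, the $j$th entry of $\zeta_t(A_j^-)$ has absolute value at least $\tfrac34E_t\mu_j^-$. Therefore

$$
\|w\|^2\le4\sum_{A\in\mathcal A_t}\|\zeta_t(A)\|^2 . \tag{8}
$$

If $m=r$, then (5) and (8) already give $E\|w\|^2\le C\kappa s^2/k$.

In general $\zeta_t(A)$ is not $m$-sparse, and we use Maurey's sampling argument (Pisier, 1981). Let $N=\lfloor m/(2s)\rfloor\ge m/(4s)$, and suppose $p=p_t(A)>0$. Draw $D_1,\dots,D_N$ independently from the posterior law of $\mu-\mu'$ given $\mu\in A$. Their common mean is $\delta=\zeta_t(A)/p$, and their average $\bar D$ is $m$-sparse. Taking expectations over these draws,

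$$
\|\delta\|^2\le E\|\bar D\|^2\le\kappa E\|H\bar D\|^2\le\kappa\|H\delta\|^2+\frac\kappa NE\|HD_1\|^2 .
$$

Multiplying by $p^2$ gives

$$
\|\zeta_t(A)\|^2\le\kappa\|H\zeta_t(A)\|^2+\frac{\kappa p}NE_t\{\|H(\mu-\mu')\|^21_A\},
$$

which also holds when $p=0$. Sum over $\mathcal A_t$, using $p\le\lambda$ and $\sum_A1_A\le s$. The last terms total at most $\kappa\lambda sV/N$. By (5), (6) and (8),

$$
E\|w\|^2\le C\kappa\,\frac{s^2}k\Big(1+\frac{s^2\log r}m\Big). \tag{9}
$$

**Step 4: the residual confounding.** Since $\|(I-P_T)u\|\le1$, any $m$ entries of $\gamma(T)$ have Euclidean norm at most $\sqrt\kappa$. Every entry outside the $m$ largest in absolute value is therefore at most $(\kappa/m)^{1/2}$ in absolute value. The set $T$ is determined by $W_t$, and $\gamma(T)$ vanishes on $T$. Thus

$$
\sqrt n\,E_t|\Delta(T)|\le\sum_jw_j|\gamma_j(T)|\le\sqrt\kappa\,\|w\|+(\kappa/m)^{1/2}\|w\|_1 ,
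$$

where the last term is absent if $m=r$. By (7) and (9), or the simpler bound when $m=r$, the Bayes risk is at most the bound stated in the theorem. Call that bound $\bar R$. It does not depend on the prior.

**Step 5: one rule for all parameters.** This is the classical minimax argument of Wald (1950). A randomized rule with $|\hat T|\le k$ is a finite family $(\phi_T)_{|T|\le k}$ of nonnegative functions of $Y^\circ$ that sum to one. These families form a convex, weak-* compact subset of a finite product of copies of $L^\infty(\mathbb R^n)$. The risk at each $\mu$ is affine and weak-* continuous, since it is a finite sum of integrals against a Gaussian density.

For a finite set of parameters, the attainable risk vectors therefore form a compact convex set. The minimax theorem and Steps 1–4 give a rule with risk at most $\bar R$ at all of these parameters. So the closed sets $\{\phi:\text{the risk at }\mu\text{ is at most }\bar R\}$ have the finite intersection property. By compactness they have a common element, which is the required rule. ∎

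***Proof of Theorem 4.*** Let $u_1$ be a centred unit vector orthogonal to $u$, and put $f=(u+u_1)/\sqrt2$ and $\eta=(s/k)^{1/2}/30$. Choose an $n\times r$ matrix $\Gamma$ whose columns are centred and orthogonal to $u$ and $u_1$, such that

$$
\big|\|\Gamma\delta\|^2-\|\delta\|^2\big|\le
\begin{cases}\|\delta\|^2/2&\text{for }m\text{-sparse }\delta,\\ \eta\|\delta\|^2&\text{for }5k\text{-sparse }\delta.\end{cases} \tag{10}
$$

If $n\ge r+3$, orthonormal columns will do. Otherwise we use the following fact (Foucart and Rauhut, 2013, Theorem 9.2). An $n'\times r$ matrix of independent $N(0,1/n')$ entries has restricted isometry constant at most $\eta'$ at order $l$, with probability at least $3/4$, provided $n'\ge C\eta'^{-2}l\log r$. With $n'=n-3$, condition (3) then ensures that both parts of (10) can be met.

Let $J$ have size $K\ge C_1k$, a multiple of $s$, and put $h=\{64\min(m,K)\}^{-1/2}$. Define

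$$
G_j=\Gamma_j+hf\,1(j\in J).
$$

For $m$-sparse $\delta$,

$$
\|G\delta\|^2=\|\Gamma\delta\|^2+h^2\Big(\sum_{j\in J}\delta_j\Big)^2\le2\|\delta\|^2,\qquad\|H\delta\|^2\ge\|\Gamma\delta\|^2\ge\tfrac12\|\delta\|^2 .
$$

So the design belongs to $\mathcal E(m,2)$.

Apply Lemma 1(b). With probability at least $1/2$, the selected set $T$ has $|T|\le4k$ and the set $U\subseteq J\setminus T$ of omitted signals has $s/2\le|U|\le s$. We work on this event.

Write $P_Tu=Gb$, with $b$ supported on $T$. By (10), $G_T^\top G_T\succeq I/2$. Each entry of $G^\top u$ is $0$ or $h/\sqrt2$. Hence $\|b\|\le3h\sqrt k$ and $\|b\|_1\le6hk$. Now

$$
\sum_{j\in U}\gamma_j(T)=\frac{|U|h}{\sqrt2}-|U|h^2\sum_{i\in J}b_i-(\Gamma1_U)^\top\Gamma b .
$$

Since $h^2k\le1/64$, the second term is at most $|U|h/10$ in absolute value. The vectors $1_U$ and $b$ have disjoint supports of total size at most $5k$. Polarization in (10) therefore bounds the third term by

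$$
\eta\sqrt s\,\|b\|\le sh/10\le|U|h/5 .
$$

The sum is thus at least $2|U|h/5\ge sh/5$. Consequently

$$
\sqrt n\,\Delta(T)\ge\frac{ash}5=\frac s{80}\left\{\frac{\log(K/k)}{\min(m,K)}\right\}^{1/2}.
$$

The choice $K=s\lceil C_1k/s\rceil$ makes this at least $cs/\sqrt k$. The choice $K=s\lfloor r/s\rfloor\ge r/2$ makes it at least $cs\{\log(r/k)/m\}^{1/2}$. Use the design that gives the larger bound, and pass from the prior to a point of its support. ∎

***Proof of Corollary 1.*** Since $r\ge k^2$, we have $\log(r/k)\ge\tfrac12\log r$. Theorem 4 then gives the lower bound in (a) and the necessity in (b). When $k\ge s^2$, we have $1+s/\sqrt k\le2$. Theorem 3 then gives the upper bound in (a) and the sufficiency in (b). ∎

## References

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *J. R. Statist. Soc. B* **80**, 597–623.

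Barron, A. R., Cohen, A., Dahmen, W. and DeVore, R. A. (2008). Approximation and learning by greedy algorithms. *Ann. Statist.* **36**, 64–94.

Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Rev. Econ. Stud.* **81**, 608–650.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Ann. Statist.* **41**, 802–837.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* **45**, 615–646.

El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory* **68**, 7423–7426.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23**, 532–569.

Ertefaie, A., Asgharian, M. and Stephens, D. A. (2015). Variable selection in causal inference using a simultaneous penalization method. arXiv:1511.08501.

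Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

Guo, F. R., Lundborg, A. R. and Zhao, Q. (2022). Confounder selection: objectives and approaches. arXiv:2208.13871.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6**, 47–69.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Economet. Theory* **21**, 21–59.

Liptser, R. S. and Shiryaev, A. N. (2001). *Statistics of Random Processes I*, 2nd ed. Springer.

Mickey, R. M. and Greenland, S. (1989). The impact of confounder selection criteria on effect estimation. *Am. J. Epidemiol.* **129**, 125–137.

Moosavi, N., Häggström, J. and de Luna, X. (2021). The costs and benefits of uniformly valid causal inference with high-dimensional nuisance parameters. arXiv:2105.02071.

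Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique, exposé 5.

Roeder, K. and Wasserman, L. (2009). Genome-wide significance levels and weighted hypothesis testing. *Statist. Sci.* **24**, 398–413.

Rudelson, M. and Zhou, S. (2013). Reconstruction from anisotropic random measurements. *IEEE Trans. Inf. Theory* **59**, 3434–3447.

Shortreed, S. M. and Ertefaie, A. (2017). Outcome-adaptive lasso: variable selection for causal inference. *Biometrics* **73**, 1111–1122.

Spjøtvoll, E. (1972). On the optimality of some multiple comparison procedures. *Ann. Math. Statist.* **43**, 398–411.

Tang, D., Kong, D., Pan, W. and Wang, L. (2020). Ultra-high dimensional variable selection for doubly robust causal inference. arXiv:2007.14190.

Verdú, S. and Han, T. S. (1994). A general formula for channel capacity. *IEEE Trans. Inf. Theory* **40**, 1147–1157.

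Wald, A. (1950). *Statistical Decision Functions*. Wiley.

Wüthrich, K. and Zhu, Y. (2019). Omitted variable bias of Lasso-based inference methods: a finite sample analysis. arXiv:1903.08704.
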